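# The Practical Safe Primal-Dual Algorithm Almost Surely Converges to an Unsafe Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the guarantees of the Safe Primal-Dual algorithm of Chen, Subramanian and Paternain can be extended. Its ideal version, which maximizes the Lagrangian between dual updates, satisfies the probabilistic safety constraint on average. Its practical version takes one stochastic gradient step instead. We prove that, with tabular softmax policies, the practical version loses this guarantee on every generic finite Markov decision process whose unconstrained optimum is infeasible. For all sufficiently small constant stepsizes and every initialization, it almost surely locks onto a deterministic policy that violates the constraint. This holds for both safe policy gradients, even with an exact critic, and for any fixed number of primal steps per dual update. We also determine exactly which inner-loop lengths and polynomial stepsizes allow locking. With constant stepsizes, the inner loop must grow almost exponentially to exclude it. A two-action example shows that the limiting safety probability can be arbitrarily small although a perfectly safe action is available.

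## I. Introduction

Safety requirements in reinforcement learning (RL) are commonly written as constraints and handled by primal-dual methods. The policy ascends a Lagrangian, while a multiplier increases for as long as the constraint is violated [2], [3]. Individual iterates can oscillate [4], so the basic guarantee is feasibility on average. For cumulative constraints, regularized and augmented Lagrangians also yield guarantees for the last iterate [5], [6].

In safety-critical tasks, one wants the entire trajectory to be safe with high probability. For this constraint, Chen, Subramanian and Paternain [1] give two gradient estimators, SPG-REINFORCE and SPG-Actor-Critic, and a Safe Primal-Dual algorithm. They prove feasibility on average [1, Theorem 6] for an *ideal* version, whose inner loop runs until the Lagrangian is nearly maximized. Their experiments use a *practical* version with one primal step per dual step, which they do not analyze. Recent work on the same constraint obtains guarantees for a different method, based on safe gradient flows and batches of episodes [7].

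There is good reason to expect the practical version to work. Softmax REINFORCE converges almost surely to an optimal policy for every constant stepsize. Mei et al. [8] proved this for bandits, and Robertson et al. [9] for finite-horizon Markov decision processes (MDPs). More aggressive updates, such as natural and normalized gradients, can commit to a wrong action with positive probability [10], [11]. Mei et al. [11] explain this through the *committal rate*, the speed at which an action's probability approaches one when that action is played forever. Related phenomena are classical for reinforced urns [12] and two-armed bandit algorithms [13].

We show that the dual update makes the ordinary softmax gradient aggressive in this sense, and does so only at infeasible policies. At such a policy the multiplier grows linearly. Every episode that happens to be safe then reinforces the current actions with an ever larger weight, and exploration stops. Feasible policies have no such trap. As a result, failure has probability one and occurs on generic instances. To our knowledge, this has not been shown before for a primal-dual policy gradient method.

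After formulating the problem in Section II, we characterize in Section III the schedules under which the trap exists (Theorem 1), using the forced-action device of [11]. Section IV proves that the algorithm falls into the trap almost surely (Theorem 2). Its last step adapts the action-elimination argument of [8] and, like [9], relies on every action being explored infinitely often. Those results do not apply directly, because the multiplier is unbounded and correlated with the policy. Section V quantifies the failure in an example (Theorem 3), and Section VI concludes.

## II. Problem Formulation

We consider a finite MDP with horizon $T$ and $K\ge2$ actions. Time is part of the state, so no state is visited twice in an episode. The initial state lies in the safe set $\mathcal S_{\rm safe}$, and the terminal reward does not depend on the action. Let
$$R_t=\sum_{u=t}^T r(S_u,A_u),\qquad G=\prod_{u=0}^T\mathbb 1(S_u\in\mathcal S_{\rm safe}).$$
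Fix $B\ge B_-\ge0$ such that $-B_-\le R_t\le B$. For a Markov policy $\pi$, write $V(\pi)=\mathbb E^\pi[R_0]$ and $q(\pi)=\mathbb E^\pi[G]$. Given $\delta\in(0,1)$, the problem is
$$\max_\pi V(\pi)\quad\text{s.t.}\quad q(\pi)\ge1-\delta. \tag{1}$$
A policy that satisfies the constraint is *feasible*.

We use the parametrization $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. A *primal step* of size $h$ samples an episode from $\pi_\theta$ and sets, for all $t<T$ and all actions $a$,
$$\theta(S_t,a)\leftarrow\theta(S_t,a)+hW_t\big(\mathbb 1(a=A_t)-\pi_\theta(a|S_t)\big),\qquad W_t=R_t+\lambda Y_t. \tag{2}$$
For SPG-REINFORCE, $Y_t=G$. For SPG-Actor-Critic, $Y_t$ is the indicator that $S_0,\dots,S_t$ are safe, multiplied by the probability of staying safe afterwards given $(S_t,A_t)$. The following assumption is in force throughout.

**Assumption 1.** From every safe nonterminal state, every action leads to a safe state with probability at least $p_0>0$.

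With $\kappa=p_0^T$, both estimators then satisfy
$$\kappa G\le Y_t\le1. \tag{3}$$
Our theorems use no other property of $Y_t$, so they also cover learned critics that obey (3).

Iteration $k=1,2,\dots$ consists of $m_k\ge1$ primal steps of size $\eta_\theta k^{-\alpha}$, followed by the *dual step*
$$\lambda\leftarrow\big[\lambda+\eta_\lambda k^{-\beta}(F_k-\delta)\big]_+. \tag{4}$$
Here $\eta_\theta,\eta_\lambda>0$, $\alpha\ge0$ and $0\le\beta<1$. The algorithm in [1] evaluates the constraint at the updated policy, so we take $F_k=1-G$ on a fresh episode of that policy. The schedule is *constant* if $\alpha=\beta=0$ and $m_k=m$ for all $k$. The practical version of [1, Algorithm 1] is the constant schedule with $m=1$.

Let $M_k=m_1+\dots+m_k$. We write $\theta_n,\pi_n,\lambda_n$ for the iterates just before the $n$th primal step, $\mathcal F_n$ for the history at that moment, and $k(n)$ for the iteration containing that step. The guarantee whose extension we study is
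$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E\big[q(\pi_{M_j+1})\big]\ge1-\delta. \tag{5}$$

For a deterministic policy $\sigma$, let $\mathcal S_\sigma$ be the set of safe nonterminal states that $\sigma$ can reach without leaving the safe set.

**Definition 1.** A run *locks onto* $\sigma$ if $\sum_n\big(1-\pi_n(\sigma(s)|s)\big)<\infty$ for every $s\in\mathcal S_\sigma$.

Such a run has $q(\pi_n)\to q(\sigma)$. By the conditional Borel–Cantelli lemma, it deviates from $\sigma$ on $\mathcal S_\sigma$ only finitely often.

## III. Locking onto Infeasible Policies

We first determine when locking is possible. The answer depends on the schedule alone.

**Theorem 1.** Let $\sigma$ be an infeasible deterministic policy, and let $\rho=1-\alpha-\beta$. From any initial point, the run locks onto $\sigma$ with positive probability if and only if
$$\rho>0\qquad\text{and}\qquad\sum_{k\ge1}\frac{\log M_k}{k^{1+\rho}}<\infty. \tag{6}$$
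Suppose that (6) holds and that the initial odds of $\sigma(s)$ are at least $\zeta>0$ at every $s\in\mathcal S_\sigma$. Then this probability is at least a number $c(\zeta)>0$ that does not otherwise depend on $(\theta_1,\lambda_1)$. Moreover, $c(\zeta)\to1$ as $\zeta\to\infty$.

*Proof.* See Appendix A. ∎

By the last claim, every schedule satisfying (6) violates (5) from some initial policy. The reward of $\sigma$ plays no role, so the limit can be poor as well as unsafe.

For inner loops of polynomial length, (6) reduces to $\alpha+\beta<1$. For constant stepsizes, it becomes $\sum_k k^{-2}\log M_k<\infty$. Locking therefore remains possible with $m_k=\lceil e^{k/\log^2(k+1)}\rceil$ primal steps per dual step, and is impossible with $m_k=\lceil e^{k/\log(k+1)}\rceil$.

The uniformity of $c(\zeta)$ also restricts the runs that do not lock. Let $\mathcal L$ be the event that the run locks onto some infeasible deterministic policy. Among feasible deterministic policies, let $V_{\rm det}$ be the largest value and $q_{\rm det}$ the smallest safety probability.

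**Corollary 1.** Consider a constant schedule with arbitrary stepsizes. If no deterministic policy is feasible, then $\mathbb P(\mathcal L)=1$. Otherwise, almost surely outside $\mathcal L$,
$$\limsup_n V(\pi_n)\le V_{\rm det},\qquad\liminf_n q(\pi_n)\ge q_{\rm det}. \tag{7}$$

*Proof.* Let $\omega_n(\sigma)=\prod_s\pi_n(\sigma(s)|s)$, with the product over nonterminal states. These weights sum to one. Since no state is visited twice, all actions can be drawn before the episode starts. Hence $V(\pi_n)=\sum_\sigma\omega_n(\sigma)V(\sigma)$, and likewise for $q$.

The steps from $n$ onward follow one of $m$ schedules, which differ only in the length of their first iteration. All of them satisfy (6). If $\sigma$ is infeasible and $\omega_n(\sigma)\ge\zeta$, Theorem 1 therefore bounds $\mathbb P(\mathcal L|\mathcal F_n)$ below by a positive number independent of $n$.

By Lévy's zero-one law, $\mathbb P(\mathcal L|\mathcal F_n)\to0$ almost surely outside $\mathcal L$. There, $\omega_n(\sigma)\to0$ for every infeasible $\sigma$, which gives both claims. ∎

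Thus, if solving (1) requires randomization, no constant schedule solves it, even on average along a run. The next section rules out the alternative (7).

## IV. Almost Sure Loss of Safety

Let $V^\star$ and $Q^\star$ be the optimal value and action values of the unconstrained MDP. We exclude ties.

**Assumption 2.** At each nonterminal state, any two actions have $Q^\star$-values differing by at least $\Delta>0$. No deterministic policy has $q(\sigma)=1-\delta$.

For fixed dynamics, this holds for Lebesgue-almost every reward function and all but finitely many $\delta$. Let $\sigma^\star$ be the greedy policy for $Q^\star$. If it is feasible, the constraint in (1) is redundant. Our main result covers the remaining case.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\sigma^\star$ be infeasible. For every $m\ge1$ and $\bar\eta_\theta>0$ there is $\bar\eta_\lambda>0$ with the following property. Under the constant schedule with $\eta_\theta\le\bar\eta_\theta$ and $\eta_\lambda\le\bar\eta_\lambda$, from every initial point, the run almost surely locks onto a random infeasible deterministic policy $\sigma_\infty$. In particular,
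$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E\big[q(\pi_{M_j+1})\big]=\mathbb E[q(\sigma_\infty)]<1-\delta. \tag{8}$$
If rewards are nonnegative, the conclusion holds for every $\eta_\theta>0$ with $\bar\eta_\lambda=c\Delta$. Here $c>0$ depends only on the dynamics, the safe set, $\delta$ and $m$.

*Proof.* By Corollary 1, we may assume that some deterministic policy is feasible. Assumption 2 gives
$$\gamma:=\tfrac12\big(q_{\rm det}-(1-\delta)\big)>0.$$
It also gives $V_{\rm det}<V^\star$. Indeed, a deterministic policy of value $V^\star$ agrees with $\sigma^\star$ at every state it reaches, and so is infeasible.

Let $\mathcal M$ be the event that $q(\pi_n)\ge1-\delta+\gamma$ for all large $n$. By (7), almost surely outside $\mathcal L$, the event $\mathcal M$ occurs and $\limsup_nV(\pi_n)<V^\star$.

Take $\bar\eta_\lambda=\Delta/(64C_1)$, with $C_1$ from Lemma 3 in Appendix B. Lemma 4 then shows that $V(\pi_n)\to V^\star$ almost surely on $\mathcal M$. Hence $\mathbb P(\mathcal L)=1$, and bounded convergence gives (8).

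Finally, $C_1$ depends on the rewards and stepsizes only through an upper bound on $\eta_\theta B_-$. For nonnegative rewards we can take $B_-=0$. ∎

The proof shows that a run cannot remain among feasible deterministic policies. There the multiplier is usually near zero, and the reward pulls the policy back toward $\sigma^\star$. Each approach to an infeasible deterministic policy carries a chance of locking that is bounded below.

The main technical point is that a usually small multiplier could still be large whenever a rare action is tried. Lemmas 2 and 3 exclude this, with constants that do not depend on how rare the action is.

## V. A Two-Action Example

Let $T=1$, with one initial state and two actions. The *cautious* action has reward $0$ and is always safe. The *risky* action has reward $r>0$ and is safe with probability $q_0\in(0,1-\delta)$. Both assumptions hold, with $\Delta=r$, and the risky action is the only infeasible deterministic policy. The last claim of Theorem 2 gives the following.

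**Corollary 2.** For every constant schedule, every pair of stepsizes and every $q_0\in(0,1-\delta)$, if $r$ is large enough, then $q(\pi_n)\to q_0$ almost surely from every initial point.

Consequently, the right-hand side of (5) cannot be replaced by any positive number independent of the MDP.

The mean dynamics do not reveal this failure. Let $p$ be the probability of the risky action and $z=p/(1-p)$. Set $p^\star=\delta/(1-q_0)$ and $\lambda^\star=r/(1-q_0)$. For both estimators, the continuous-time mean dynamics are
$$\tfrac{d}{dt}\log z=2\eta_\theta(1-q_0)p(1-p)(\lambda^\star-\lambda),\qquad\tfrac d{dt}\lambda=\eta_\lambda(1-q_0)(p-p^\star),$$
projected onto $\lambda\ge0$. With $\phi(z)=z+\log z$, the function
$$\eta_\theta(\lambda-\lambda^\star)^2+\eta_\lambda\big[(1-p^\star)\phi(z)+p^\star\phi(1/z)\big]$$
is constant while the projection is inactive and decreases while it is active. So $\lambda$ stays bounded, and integrating its equation gives feasibility on average.

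One might hope to recover the ideal version by making the dual step much smaller than the primal step. The next bound is uniform in the dual stepsize.

**Theorem 3.** Let $r=1$ and $q_0,\delta\le1/4$. Run the practical version from $\theta_1=0$ and $\lambda_1=0$, with $\eta_\theta\le1$ and any $\eta_\lambda>0$. With probability at least $e^{-C/\eta_\theta}$, no iterate is feasible and the run locks onto the risky action. The constant $C$ depends only on $q_0$.

*Proof.* See Appendix C. ∎

## VI. Conclusions

In this work, we have shown that feasibility on average does not extend from the ideal Safe Primal-Dual algorithm to its practical version, or to any fixed inner-loop length. With small constant stepsizes, the failure is almost sure on generic instances in which the constraint matters. Condition (6) describes exactly how much stepsize decay or inner-loop growth removes locking.

The results are asymptotic and concern tabular softmax policies, so they do not contradict the finite experiments in [1]. Capping the multiplier, or dividing the primal step by $1+\lambda$, also removes locking, since the case $\rho\le0$ of Theorem 1 uses only the boundedness of $hW_t$. We have not shown that any of these changes restores (5). That question and the extension to other parametrizations are left for future work.

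## Appendix

In almost sure statements, the constants in $O(\cdot)$ may be random but do not depend on the time index. We use two standard martingale facts [14, Chapter 4].

- **(F1)** If $X$ is a square-integrable martingale with predictable variation $\langle X\rangle$, then almost surely $|X_n|\le\varepsilon\langle X\rangle_n+O(1)$ for every $\varepsilon>0$.
- **(F2)** A series of nonnegative adapted random variables converges almost surely on the event that the series of their one-step conditional means converges.

### A. Proof of Theorem 1

The function $\phi(z)=z+\log z$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

**Lemma 1.** Suppose that an action with odds $z$ is played, and that (2) is applied with size $h$ and weight $W=R+\lambda Y$. Let $z'$ be its new odds. Then $\log(z'/z)$ lies between $hW/(1+z)$ and $2hW/(1+z)$, and
$$\phi(z')\ge\phi(z)+h(\lambda Y-2B).$$

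*Proof.* The other actions have total probability $p=1/(1+z)$. The parameter gap between the played action and another action $b$ changes by $hW(p+\pi(b))$, where $0\le\pi(b)\le p$. This proves the first claim. By convexity of $x\mapsto e^x+x$,
$$\phi(z')-\phi(z)\ge(1+z)\log(z'/z)\ge h\min\{W,2W\}\ge h(\lambda Y-2B).\qquad∎$$

*The forced run.* Define the forced run by always playing $\sigma(s)$ at $s\in\mathcal S_\sigma$, in primal and dual episodes alike, while keeping the update formulas. Let $z_n(s)$ be the odds of $\sigma(s)$ under $\pi_n$.

Restrict the law of the true run to the event that it never deviates from $\sigma$ on $\mathcal S_\sigma$. Its density $\Pi$ with respect to the forced run is the product of the probabilities of all forced actions. Each $\pi_n$ is used in at most two episodes, so
$$\Pi\ge\exp\Big(-2\sum_{s\in\mathcal S_\sigma}\sum_n\frac1{z_n(s)}\Big). \tag{9}$$

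Whatever the past, a forced episode is distributed as under $\sigma$ until its first unsafe state. Hence the $F_k$ are i.i.d. with mean $1-q(\sigma)>\delta$. Let $I_n(s)$ indicate that primal episode $n$ visits $s$ and is entirely safe. For each $s\in\mathcal S_\sigma$, these indicators are i.i.d., with mean $\nu_s>0$ by Assumption 1. The joint law of all these variables does not depend on the initial point.

During iteration $k$, the multiplier is at least
$$\ell_k=\Big[\eta_\lambda\sum_{j<k}j^{-\beta}(F_j-\delta)\Big]_+.$$
By the strong law and summation by parts, $\ell_k/k^{1-\beta}$ converges almost surely to a positive constant. Lemma 1 and (3) give
$$\phi(z_{n+1}(s))\ge\phi(z_1(s))+X_n(s),\qquad X_n(s)=\eta_\theta\sum_{i\le n}k(i)^{-\alpha}\big(\kappa\ell_{k(i)}I_i(s)-2B\big). \tag{10}$$

*Growth of the odds.* Put $w_n=k(n)^\rho$ and $Z_n=\sum_{i\le n}w_i$. Suppose that $\rho>0$. Since $\rho\le1$, we have $Z_n\ge n$ and $Z_n\ge k(n)^{1+\rho}/2$. Therefore
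$$Z_n/w_n\ge\max\{n/k(n),\,k(n)/2\}\ge\sqrt{n/2}. \tag{11}$$
By Hoeffding's inequality,
$$\mathbb P\Big(\Big|\sum_{i\le n}w_iI_i(s)-\nu_sZ_n\Big|>\varepsilon Z_n\Big)\le2e^{-2\varepsilon^2Z_n/w_n},$$
which is summable by (11). Since also $k^{-\alpha}=o(k^\rho)$,
$$X_n(s)/Z_n\ \text{converges almost surely to a positive constant.} \tag{12}$$

Next, $Z_n\le nw_n\le Z_{2n}$. Thus $\sum_n1/Z_n$ converges exactly when
$$\sum_n\frac1{nw_n}=\sum_k\big(k^{-\rho}-(k+1)^{-\rho}\big)\sum_{n\le M_k}\frac1n$$
converges, which happens exactly when the series in (6) does. If instead $\rho\le0$, then $Z_n\le n$. In all cases, (6) is equivalent to $\sum_n1/Z_n<\infty$.

*Sufficiency.* Let $\underline z_n(s)=\phi^{-1}(\phi(\zeta)+X_{n-1}(s))$, with $X_0=0$. By (10), $z_n(s)\ge\underline z_n(s)>0$. Under (6), relation (12) gives $\sum_n1/\underline z_n(s)<\infty$ almost surely, so the forced run locks onto $\sigma$. By (9), the true run does so with probability at least
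$$c(\zeta)=\mathbb E\exp\Big(-2\sum_{s\in\mathcal S_\sigma}\sum_n\frac1{\underline z_n(s)}\Big)>0.$$
Dominated convergence gives $c(\zeta)\to1$ as $\zeta\to\infty$.

*Necessity.* Suppose that (6) fails. A run that locks has no deviations after some step $n_0$. By absolute continuity, it suffices to show for each fixed $n_0$ that the run forced from step $n_0$ almost surely does not lock.

Fix $s\in\mathcal S_\sigma$. Since $\lambda_n=O(k(n)^{1-\beta})$, step $n$ has $h|W_t|=O(w_n)$. Lemma 1 gives
$$z_{n+1}\le z_n\exp\big(O(w_n)/(1+z_n)\big).$$
The exponent is bounded. For $\rho\le0$ this is immediate. For $\rho>0$ it follows from (10)–(12), whose asymptotics are unaffected by the first $n_0$ steps. Hence $z_{n+1}\le z_n+O(w_n)$, so $z_n=O(Z_n)$ and $\sum_n1/(1+z_n)=\infty$. ∎

### B. Technical Lemmas for the Proof of Theorem 2

Here the schedule is constant, and $\gamma$ and $\mathcal M$ are as in the proof of Theorem 2. We say that $\pi$ *has margin* if $q(\pi)\ge1-\delta+\gamma$. For a set $E$ of trajectories, $P_n(E)$ is its probability under $\pi_n$. For $L\ge1$, let
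$$H_{n,L}=\{\lambda_n=0\}\cap\bigcap_{j=n+1}^{n+L}\{\lambda_j>0\text{ and }\pi_j\text{ has margin}\}.$$
The constants $C_0$ and $C_1$ below depend only on the dynamics, $\gamma$, $m$ and an upper bound on $\eta_\theta B_-$. They do not depend on $\eta_\lambda$.

**Lemma 2.** For all $n$, $L$ and $E$,
$$\mathbb E\big[\mathbb 1(H_{n,L})P_{n+L}(E)\,\big|\,\mathcal F_n\big]\le C_0e^{-\gamma^2L/m}P_n(E).$$

*Proof.* We condition on $\mathcal F_n$ and consider the primal episodes $n,\dots,n+L$. Let $\Gamma=6K(1+\eta_\theta B_-)L$.

*Step 1: actions that have not been played.* Fix a state and omit it from the notation. Sort the actions by decreasing $\pi_n$, and cut the list wherever the ratio of consecutive probabilities exceeds $\Gamma$. Let $y_i$ be the largest probability in the $i$th group. Then $y_1\ge1/K$, and every action in the first $i$ groups has probability at least $y_i\Gamma^{-K}$.

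Let $\mathcal B$ be the union of the first $i$ groups. For $a\notin\mathcal B$, define
$$u(a)=\exp\Big(\theta(a)-\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\theta(b)\Big).$$
This always bounds the current probability of $a$. At step $n$,
$$u(a)\le\min\{1/\Gamma,\ \Gamma^K\pi_n(a)/y_i\}.$$
Playing an action of $\mathcal B$ with weight $W\ge-B_-$ changes $\log u(a)$ by
$$-\eta_\theta W\Big(\pi(a)+\frac{1-\pi(\mathcal B)}{|\mathcal B|}\Big)\le2\eta_\theta B_-\sum_{b\notin\mathcal B}u(b).$$
This bound does not involve the multiplier. While no $u(b)$ has grown by more than a factor $e$, it is at most $2e\eta_\theta B_-K/\Gamma\le1/L$. By induction, no $u(a)$ grows by more than a factor $e$ during up to $L$ updates that play only actions in $\mathcal B$.

*Step 2: a telescoping product.* Define the *level* of the state as the largest group index played there in primal episodes since step $n$, or $1$ if none has been played. By Step 1, a jump of the level from $i$ to $i'>i$ in a given episode has conditional probability at most $Dy_{i'}/y_i$, where $D=eK\Gamma^K$.

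A *pattern* lists the jumps of the level and the episodes in which they occur. There are at most $(L+2)^K$ patterns. If action $a$ is played, the final level $i$ satisfies $y_i\le\Gamma^K\pi_n(a)$. The product of the jump bounds along any such pattern is therefore at most
$$D^Ky_i/y_1\le KD^K\Gamma^K\pi_n(a). \tag{13}$$

*Step 3: the dual episodes.* At least $\lfloor L/m\rfloor$ dual episodes occur between primal steps $n$ and $n+L$. Attach to each the factor
$$e^{4\gamma(F-\delta)}\,\mathbb 1(\text{its policy has margin}).$$
By Hoeffding's lemma, this factor has conditional mean at most $e^{-2\gamma^2}$. On $H_{n,L}$ the projection in (4) is inactive, so the terms $F-\delta$ have a positive sum. The product of the factors thus dominates $\mathbb 1(H_{n,L})$.

Fix a trajectory $\tau=(s_0,a_0,\dots,s_T)$ of positive probability. At each $s_t$ with $t<T$, fix a pattern compatible with playing $a_t$. The jump indicators and the dual factors concern distinct random draws, so their conditional bounds multiply by successive conditioning. Summing over patterns and using (13) gives
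$$\mathbb P\big(H_{n,L},\ \text{primal episode }n+L\text{ is }\tau\,\big|\,\mathcal F_n\big)\le e^{-2\gamma^2\lfloor L/m\rfloor}\big[(L+2)^KKD^K\Gamma^K\big]^T\prod_{t<T}\pi_n(a_t|s_t).$$
The bracket is polynomial in $L$. The last product is at most a constant times $P_n(\tau)$, because the MDP is finite. Since $H_{n,L}\in\mathcal F_{n+L}$, summing over $\tau\in E$ proves the lemma. ∎

**Lemma 3.** Let $v_n=\min\{P_n(E),P_n(E')\}$ for two sets of trajectories $E$ and $E'$. Almost surely on $\mathcal M$,
$$\sum_{j\le n}v_j\lambda_j^p\le C_1\eta_\lambda^p\sum_{j\le n}v_j+O(1),\qquad p=1,2.$$

*Proof.* Let $n_1<n_2<\cdots$ be the steps at which $\lambda_n=0$. On $\mathcal M$, (F1) gives $\sum_{j\le k}(F_j-\delta)\to-\infty$, so every $n_i$ is finite there. Define
$$U_i=\sum_{L\ge1}\mathbb 1(H_{n_i,L})L^2v_{n_i+L},$$
with $U_i=v_{n_i}=0$ if $n_i=\infty$. This variable is $\mathcal F_{n_{i+1}}$-measurable. Since $v_n\le1$,
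$$U_i^2\le2\sum_{L\ge1}\mathbb 1(H_{n_i,L})L^5v_{n_i+L}.$$

Apply Lemma 2 to both $E$ and $E'$. Given $\mathcal F_{n_i}$, the means of $U_i$ and $U_i^2$ are at most $Cv_{n_i}$, where $C=2C_0\sum_LL^5e^{-\gamma^2L/m}$. Then (F1) gives
$$\sum_{i\le J}U_i\le2C\sum_{i\le J}v_{n_i}+O(1).$$

We have $\lambda_{n_i+L}\le\eta_\lambda L$. On $\mathcal M$ it follows, for all large $i$, that $\sum_{n_i\le j<n_{i+1}}v_j\lambda_j^2\le\eta_\lambda^2U_i$. Summing over the $i$ with $n_i\le n$ proves the case $p=2$ with constant $2C$. The case $p=1$ follows from $\lambda\le\eta_\lambda+\lambda^2/\eta_\lambda$. Thus $C_1=1+2C$ serves for both. ∎

**Lemma 4.** If $\eta_\lambda\le\Delta/(64C_1)$, then $V(\pi_n)\to V^\star$ almost surely on $\mathcal M$.

*Proof.* We work on $\mathcal M$. Fix a nonterminal state $s$ and omit it from the notation. Let $d_n$ be its visit probability and $Q_n(a)$ its action values for the reward, both under $\pi_n$. Put
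$$\xi_n(a)=\theta_{n+1}(a)-\theta_n(a),\qquad v_n(a)=d_n\pi_n(a)(1-\pi_n(a)),\qquad N_n(a)=\sum_{j<n}v_j(a),$$
$$g_n(a)=d_n\pi_n(a)\sum_b\pi_n(b)\big(Q_n(a)-Q_n(b)\big).$$
From (2) and (3),
$$\begin{aligned}
\mathbb E\big[|\xi_n(a)|\,\big|\,\mathcal F_n\big]&\le2\eta_\theta(B+\lambda_n)v_n(a),\\
\mathbb E\big[\xi_n(a)^2\,\big|\,\mathcal F_n\big]&\le\eta_\theta^2(B+\lambda_n)^2v_n(a),\\
\big|\mathbb E[\xi_n(a)|\mathcal F_n]-\eta_\theta g_n(a)\big|&\le2\eta_\theta\lambda_nv_n(a).
\end{aligned} \tag{14}$$

The weight $v_n(a)$ is within a factor two of $\min\{d_n\pi_n(a),d_n(1-\pi_n(a))\}$. So Lemma 3 applies to it with constant $2C_1$. The martingale part of $\theta_n(a)$ therefore has predictable variation $O(1+N_n(a))$, and the errors in the last line of (14) sum to at most $\eta_\theta\Delta N_n(a)/16+O(1)$. By (F1),
$$\Big|\theta_n(a)-\eta_\theta\sum_{j<n}g_j(a)\Big|\le\frac{\eta_\theta\Delta}8N_n(a)+O(1). \tag{15}$$

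*Step 1: exploration.* Call $s$ *active* if $\sum_nd_n=\infty$. We claim that at an active state,
$$\sum_nd_n\pi_n(a)=\infty\quad\text{for every action }a. \tag{16}$$

Suppose that the set $\mathcal A_0$ of actions with a finite sum is nonempty. Its complement is nonempty because $s$ is active. For $a\in\mathcal A_0$, Lemma 3 with $E=E'$ gives
$$\sum_n(B+\lambda_n)d_n\pi_n(a)<\infty. \tag{17}$$
By (14) and (F2), $\theta_n(a)$ converges for each such $a$. The update (2) preserves $\sum_b\theta_n(b)$. Hence there are an integer $J$ and an action $b\notin\mathcal A_0$ with $\theta_n(b)\le J-1$ infinitely often.

Fix $a\in\mathcal A_0$. Whenever $\theta_n(b)\le J$, we have $\pi_n(b)=O(\pi_n(a))$. By (14), (17) and (F2), which we may apply to all of the countably many pairs $(b,J)$ at once,
$$\sum_n\mathbb 1(\theta_n(b)\le J)\,|\xi_n(b)|<\infty.$$
Choose a step at which $\theta_n(b)\le J-1$ and the tail of this series is below one. From then on, $\theta_n(b)$ never exceeds $J$. This gives $\sum_nd_n\pi_n(b)<\infty$, a contradiction.

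So (16) holds. In particular, every possible successor of an active state is active or terminal.

*Step 2: elimination.* We show by backward induction on time that, at each active state, $\pi_n$ converges to the greedy action. By the induction hypothesis and Step 1, $Q_n(a)\to Q^\star(s,a)$ for all $a$. Number the actions by decreasing $Q^\star$. Eventually $Q_n(a)-Q_n(b)\ge\Delta/2$ whenever $a<b$. Thus eventually $g_n(1)\ge\Delta v_n(1)/2$, and (15) shows that $\theta_n(1)$ is bounded below.

Now take $a=K,K-1,\dots,2$ in turn, assuming that $\theta_n(b)\to-\infty$ for all $b>a$. Then $x_n=\sum_{b>a}\pi_n(b)$ is $o(\pi_n(1))$, and hence $o(1-\pi_n(a))$. For large $n$,
$$g_n(a)\le d_n\pi_n(a)\Big[-\frac\Delta2\big(1-\pi_n(a)-x_n\big)+2Bx_n\Big]\le-\frac\Delta4v_n(a).$$
By (15), $\theta_n(a)\le-\eta_\theta\Delta N_n(a)/8+O(1)$. In particular $\pi_n(a)/\pi_n(1)$ is bounded, so $1-\pi_n(a)$ is bounded away from zero. Then (16) gives $N_n(a)\to\infty$, and therefore $\theta_n(a)\to-\infty$.

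It follows that $\pi_n(1)\to1$, and the value of $s$ converges to its optimum. Every initial state of positive probability is active, which proves the lemma. ∎

### C. Proof of Theorem 3

Write $\eta=\eta_\theta$. Let $u_n$ be the odds of the cautious action and $p_n=u_n/(1+u_n)$ its probability. If $u_n<2$, then $q(\pi_n)<3/4$, so $\pi_n$ is infeasible.

*While the multiplier is small.* Let $N=\lceil1/(10\eta_\lambda)\rceil$, so that $\lambda_n\le1/10$ for $n\le N$. For these $n$,
$$\mathbb E[u_{n+1}|\mathcal F_n]\le u_n\big[(1-p_n)e^{-2\eta p_n}+p_ne^{0.2\eta(1-p_n)}\big]\le u_n-\frac{\eta u_n^2}{2(1+u_n)^2}.$$
We used $e^{-2x}\le1-0.8x$ and $e^{0.2x}\le1+0.3x$ on $[0,1]$. Since $u_1=1$, the maximal inequality shows that $u_1,\dots,u_{N+1}$ are all below $2$ with probability at least $1/2$.

Let $e_n=\mathbb E[u_n\mathbb 1(\max_{j\le n}u_j<2)]$. Jensen's inequality gives $e_{n+1}\le e_n-\eta e_n^2/18$, so $e_{N+1}\le18/(\eta N)$. By Markov's inequality, with probability at least $1/4$, all of $u_1,\dots,u_{N+1}$ are below $2$ and
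$$z_{N+1}:=1/u_{N+1}\ge\zeta:=\max\Big\{\frac12,\ \frac{\eta}{720\eta_\lambda}\Big\}.$$

*Afterwards.* From such a history, force the risky action. Its weight is nonnegative, so its odds $z_n$ never decrease and every iterate stays infeasible. Lemma 1 and $z_n\ge1/2$ give $z_{n+1}\ge z_n+\eta W/3$. Here $\kappa=q_0$. Numbering the forced episodes from zero, we obtain
$$z_{N+1+j}\ge\zeta+\frac{\eta\eta_\lambda q_0}3\sum_{i<j}I_i\Big[\sum_{l<i}\big(F_l-\tfrac14\big)\Big]_+,$$
where the $I_i$ and $F_l$ are independent Bernoulli variables with means $q_0$ and $1-q_0$.

By the strong law, there are $c>0$ and $j_0\ge1$, depending only on $q_0$, such that with probability at least $1/2$,
$$z_{N+1+j}\ge\zeta+c\eta\eta_\lambda j^2\quad\text{for all }j\ge j_0.$$
On this event, comparison with an integral and the bound $\zeta\eta\eta_\lambda\ge\eta^2/720$ give
$$\sum_{n>N}\frac1{z_n}\le2j_0+\frac2{\sqrt{c\zeta\eta\eta_\lambda}}\le\frac{C'}\eta,$$
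where $C'$ depends only on $q_0$. By (9), the event in the theorem has probability at least $\frac18e^{-2C'/\eta}$. Since $\eta\le1$, we can take $C=2C'+\log8$. ∎
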